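\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cN}{{\cal N}}
\newcommand{\spec}{{\rm spec}}
\newcommand{\dd}{{\rm d}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The largest possible gain from Kronecker structure in Krylov approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the standard and the tensorized Krylov approximations to $f(\cA)b$, where $\cA=M\otimes I+I\otimes M$, the matrix $M$ is symmetric positive definite with condition number $\kappa$, the vector $b$ has rank one, and arithmetic is exact. Estimates based on $\kappa$ separate the two methods by a factor $\sqrt2$. We show that the gap can be exponential, and we determine how large it can be. Count the steps needed to reach a fixed small relative energy error for $\cA^{-1}b$, in the worst case over rank-one $b$. Among all $M$ for which the tensorized method needs at most $m$ steps, the largest count for the standard method is $2^{(1+o(1))m}$. If the condition number is at most $\kappa$, the logarithm of the largest count has exact order
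$\min\{\log\kappa,\,m,\,(m\log(2+m^{-1/2}\log\kappa))^{1/2}\}$
for large $m$ and $\kappa$. We also give matrices for which, for every nonconstant Laplace--Stieltjes function and every sufficiently small fixed tolerance, the tensorized method needs ${\cal O}(\log^3\kappa)$ steps, while polynomials in $\cA$ need degree at least of order $\sqrt\kappa$ for a suitable rank-one $b$.
\end{abstract}

\section{Introduction}
We are interested in the number of Krylov steps required to compute $f(\cA)b$ when
\begin{equation}\label{eqn:kron}
\cA=M\otimes I+I\otimes M,\qquad b=b_2\otimes b_1={\rm vec}(b_1b_2^T),
\end{equation}
with $M\in\RR^{n\times n}$ symmetric and positive definite. The standard method projects the problem onto the Krylov subspace $K_m(\cA,b)$. The tensorized method projects it onto $K_m(M,b_2)\otimes K_m(M,b_1)$. For $f(z)=1/z$ the latter is Saad's method for the Lyapunov equation \cite{Saad}; for general $f$ it is due to Benzi and Simoncini \cite{BS}.

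A tensorized step is cheap, since it handles vectors of length $n$ instead of $n^2$. Benzi and Simoncini found that the number of steps drops as well. For important classes of Stieltjes functions, they explained this by error bounds in which the condition number $\kappa$ is replaced by $(\kappa+1)/2$, which amounts to a factor of about $\sqrt2$ in the step count. For the inverse, this effect was analyzed in \cite{SD,KT,BKT}. Later work treats bivariate functions \cite{Kressner} and rational Krylov subspaces \cite{MR}. Finite termination gives a different comparison, $n$ steps against at most $n(n+1)/2$, and an inequality between the Krylov complexities of unitary evolutions is proved in \cite{MZ}. None of these results says how far apart the two step counts can be for a given matrix.

We answer this question. Let $m_\otimes(M)$ and $m_{\rm st}(M)$ be the numbers of steps after which the two methods approximate $\cA^{-1}b$ with relative energy error at most $\varepsilon$ for every rank-one $b$. Here $\varepsilon$ is fixed and smaller than an absolute constant. Define
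\begin{equation}\label{eqn:N}
\cN(m,\kappa)=\sup\{m_{\rm st}(M):\ m_\otimes(M)\le m,\ {\rm cond}(M)\le\kappa\},
\end{equation}
where $M$ ranges over symmetric positive definite matrices of all sizes. Theorem~\ref{th:main} states that, for large $m$ and $\kappa$,
$$
\cN(m,\infty)=2^{(1+o(1))m},\qquad
\log\cN(m,\kappa)\asymp\min\Big\{\log\kappa,\ m,\ \sqrt{m\log\big(2+\tfrac{\log\kappa}{\sqrt m}\big)}\Big\},
$$
where $\asymp$ denotes equality up to absolute constant factors. In particular, there are problems solved in $\log^2\kappa$ tensorized steps for which the standard method needs a power of $\kappa$, and the order $\log^2\kappa$ is the smallest with this property. With ${\cal O}(\log^3\kappa)$ tensorized steps, the standard method can be forced to take the full order $\sqrt\kappa$. At small fixed tolerances this holds for every nonconstant Laplace--Stieltjes function, including $e^{-z}$ and $z^{-1/2}$ (Theorem~\ref{th:full}).

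The gap comes from outlying eigenvalues. An outlier of $M$ costs the tensorized method one step. In the spectrum of $\cA$ it is accompanied by a translate of the whole spectrum of $M$, so that a polynomial in $\cA$ has to be small on a cluster. Clusters also replace single eigenvalues in Greenbaum's model of finite precision Lanczos \cite{G89}. For that model, Musco, Musco and Sidford \cite[Theorem 3]{MMS} showed that polylogarithmically many tiny intervals can force polynomial degree $\kappa^{1/5}$. The idea of distributing clusters over all scales comes from their work. Here we need sharper estimates, and they have to be realized by a rank-one vector.

The upper bounds assume nothing about the distribution of the eigenvalues. They rest on a construction that turns a polynomial that is small on a set into a polynomial that is small on the sum of that set with itself.

The paper is organized as follows. Section~\ref{sec:proj} fixes the notation. In section~\ref{sec:tensor} we reduce the convergence of the tensorized method to a polynomial problem on the spectrum of $M$. Section~\ref{sec:lower} contains the lower bounds for the standard method, and section~\ref{sec:upper} the upper bounds and the main theorem. Section~\ref{sec:con} concludes. A technical lemma is proved in the appendix.

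\section{The two approximations by projection}\label{sec:proj}
Let the columns of ${\cal V}$, $Q$ and $P$ be orthonormal bases of $K_m(\cA,b)$, $K_m(M,b_1)$ and $K_m(M,b_2)$. With $T_1=Q^TMQ$ and $T_2=P^TMP$, the standard and the tensorized approximations are
$$
x_m={\cal V}f({\cal V}^T\cA{\cal V}){\cal V}^Tb,\qquad
x_m^\otimes=(P\otimes Q)f(T_2\otimes I+I\otimes T_1)(P\otimes Q)^Tb .
$$
Arithmetic is exact. We normalize so that $\|b_1\|=\|b_2\|=1$ and $\lambda_{\min}(M)=\frac12$, and we set
$$
E=\spec(M)+\tfrac12,\qquad S=\spec(\cA)=E+E-1 .
$$
Both sets have smallest element $1$, and $\max S={\rm cond}(M)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $f(z)=1/z$, both approximations minimize the energy norm $\|v\|_{\cA}=(v^T\cA v)^{1/2}$ of the error over their subspaces, and $x_m$ is the conjugate gradient (CG) iterate. With $x=\cA^{-1}b$, let
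$$
\epsilon_m=\sup_{b_1,b_2}\frac{\|x-x_m\|_{\cA}}{\|x\|_{\cA}},\qquad
\epsilon_m^\otimes=\sup_{b_1,b_2}\frac{\|x-x_m^\otimes\|_{\cA}}{\|x\|_{\cA}} .
$$
Then $m_{\rm st}(M)$ and $m_\otimes(M)$ are the first indices at which these nonincreasing sequences are at most $\varepsilon$. The standard subspace is contained in the tensorized one, so $m_\otimes(M)\le m_{\rm st}(M)$.

For a finite set $F\subset[1,\infty)$, put
$$
\rho_m(F)=\min\Big\{\max_{z\in F}|q(z)|:\ \deg q\le m,\ q(0)=1\Big\}.
$$
This is the worst-case relative energy error of $m$ CG steps for a symmetric matrix with spectrum $F$ \cite{G79}. There is a minimizer whose zeros are simple and lie in $[1,\infty)$. This follows from equioscillation if $m<|F|$; otherwise one takes the points of $F$ as zeros. For such a minimizer $q(-s)\ge1$ when $s\ge0$, and the polynomial $q(z-s)/q(-s)$ shows that
\begin{equation}\label{eqn:shift}
\rho_m(F+s)\le\rho_m(F),\qquad s\ge0 .
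\end{equation}

\section{Convergence of the tensorized approximation}\label{sec:tensor}
We use a positivity argument that goes back to Druskin \cite{Druskin} and Frommer \cite{Frommer}. Run the Lanczos process for $M$ and $b_j$ until it terminates, and choose the signs of the basis vectors so that the tridiagonal matrix $J_j$ has negative off-diagonal entries. We may take $T_j$ to be a leading principal submatrix of $J_j$. Since $aI-J_j$ is entrywise nonnegative for large $a$, the exponential series gives the entrywise inequalities
\begin{equation}\label{eqn:pos}
0\le\begin{bmatrix}e^{-tT_j}e_1\\0\end{bmatrix}\le e^{-tJ_j}e_1,\qquad t\ge0 .
\end{equation}

\subsection{The matrix inverse}
The next result expresses the shift effect of \cite{SD,BS} in terms of the whole spectrum. A related splitting of the residual is given in \cite{BKT}.

\begin{proposition}\label{prop:inv}
It holds that $\rho_m(E)\le\epsilon_m^\otimes\le\sqrt2\,\rho_m(E)$. For $s\ge0$ and $f(z)=1/(z+s)$, the relative error of $x_m^\otimes$ in the $(\cA+sI)$-norm is also at most $\sqrt2\,\rho_m(E)$.
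\end{proposition}

\begin{proof}
If $b_2$ is an eigenvector for $\lambda_{\min}(M)$, the method reduces to CG for $M+\frac12I$ and $b_1$. This gives the lower bound.

For the upper bounds, put $\varphi_j(t)=b_j^Te^{-tM}b_j$ and $\psi_j(t)=e_1^Te^{-tT_j}e_1$. By (\ref{eqn:pos}), $0\le\psi_j\le\varphi_j$. By Galerkin orthogonality, the squared energy error equals
$$
\int_0^\infty e^{-st}(\varphi_1\varphi_2-\psi_1\psi_2)\,\dd t
\le\int_0^\infty e^{-st}(\varphi_1-\psi_1)\varphi_2\,\dd t
+\int_0^\infty e^{-st}\varphi_1(\varphi_2-\psi_2)\,\dd t .
$$
Write $\varphi_2(t)=\sum_\lambda w_\lambda e^{-t\lambda}$ with $\lambda\in\spec(M)$ and $w_\lambda\ge0$. The first integral on the right is the sum, with weights $w_\lambda$, of the squared energy errors of CG for $M+(\lambda+s)I$ and $b_1$. By (\ref{eqn:shift}) it is at most
$$
\rho_m(E)^2\sum_\lambda w_\lambda\, b_1^T(M+(\lambda+s)I)^{-1}b_1=\rho_m(E)^2\,b^T(\cA+sI)^{-1}b .
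$$
The second integral has the same bound.
\end{proof}

We call the eigenvalues of $M$ that exceed $\frac32$ {\em outliers}. If there are $k$ of them, $\lambda_1,\ldots,\lambda_k$, then the usual deflation polynomial \cite{AL}, here $(1-2z/3)^{m-k}\prod_i(1-z/(\lambda_i+\frac12))$, gives
\begin{equation}\label{eqn:defl}
\rho_m(E)\le3^{-(m-k)},\qquad m\ge k .
\end{equation}
Wherever the outliers lie, we therefore have
\begin{equation}\label{eqn:mtens}
m_\otimes(M)\le k+k_\varepsilon,\qquad k_\varepsilon=\lceil\log_3(\sqrt2/\varepsilon)\rceil .
\end{equation}

\subsection{Laplace--Stieltjes functions}
These are the functions of the form $f(z)=\int_0^\infty e^{-tz}\,\dd\alpha(t)$, where $\alpha$ is a nonnegative measure and the integral converges for $z>0$.

\begin{proposition}\label{prop:LS}
For every Laplace--Stieltjes function $f$,
$$
\|f(\cA)b-x_m^\otimes\|\le Cf(\tfrac14)\sqrt{\rho_m(E)} .
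$$
\end{proposition}

\begin{proof}
Write $\rho=\rho_m(E)$, and let $r(t)$ be the error for the function $e^{-tz}$. The exponential of a Kronecker sum is the Kronecker product of the exponentials. Hence, by (\ref{eqn:pos}), $r(t)$ has nonnegative coordinates in the product of the two Lanczos bases. Proposition~\ref{prop:inv} gives
$$
\Big\|\int_0^\infty e^{-s\tau}r(\tau)\,\dd\tau\Big\|\le\frac{\sqrt2\,\rho}{1+s},\qquad s\ge0 .
$$
If $\rho=0$, then $r$ vanishes. Otherwise take $t>0$, $s=1/t$ and $0<\theta\le1$. By nonnegativity, the mean of $r$ over $[t,(1+\theta)t]$ has norm at most $C\rho/\theta$. On this interval
$\|r'(\tau)\|\le2\max_{z\ge1}ze^{-\tau z}\le2e^{-t/2}/t$, so that
$$
\|r(t)\|\le C\rho/\theta+2\theta e^{-t/2}.
$$
If $\sqrt\rho\,e^{t/4}\le1$, we take this number as $\theta$. If not, we use $\|r(t)\|\le2e^{-t}$. In both cases $\|r(t)\|\le C\sqrt\rho\,e^{-t/4}$. Since $r(0)=0$, integration with respect to $\alpha$ completes the proof.
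\end{proof}

\section{The case of outlying eigenvalues}\label{sec:lower}
Let $N_0$ be a positive integer. We say that $M$ has a {\em bulk of order $N_0$} if every $\phi\in[0,\pi]$ is within $1/(4N_0)$ of some $\phi^*\in[0,\pi]$ with $1+\frac12\cos\phi^*\in\spec(M)$. For instance, it suffices that the spectrum contain the points
\begin{equation}\label{eqn:bulk}
1+\tfrac12\cos\frac{j\pi}{7N_0},\qquad j=0,\ldots,7N_0 .
\end{equation}
We will see that polynomials in $\cA$ of degree at most $N_0$ then behave as if $S$ contained the set
$$
Z=\bigcup_{\lambda\in\spec(M)}I_\lambda,\qquad I_\lambda=[\lambda+\tfrac12,\lambda+\tfrac32] .
$$

\subsection{Reduction to a Green function}
We need some standard potential theory \cite{Ransford}; see \cite{DTT} for its role in the analysis of Krylov methods. Let $g$ be the Green function of $\overline\CC\setminus Z$ with pole at infinity, extended by zero to $Z$, and put $\gamma=g(0)$. Enlarging $Z$ decreases $\gamma$. Let $\sigma$ be the equilibrium measure of $Z$, let $\omega_z$ be the harmonic measure at $z\notin Z$, and let $\omega=\omega_0$. Since $g(z)-\int\log|z-x|\,\dd\sigma(x)$ is constant,
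\begin{equation}\label{eqn:balance}
\gamma=\int\log\frac{x}{|x-y|}\,\dd\sigma(x),\qquad y\in Z,
\end{equation}
and $g(z)\le g(-|z|)$. The map $w=\sqrt{1-z}$ takes $\CC\setminus[1,\infty)$ onto the right half-plane, where Harnack's inequality gives
\begin{equation}\label{eqn:harnack}
g(z)\le g(-|z|)\le\sqrt{1+|z|}\,\gamma,\qquad
\omega_z\le\frac{(1+|w|)^2}{{\rm Re}\,w}\,\omega\quad(z\notin[1,\infty)).
\end{equation}
For a polynomial $p$ of degree at most $N$, the function $\log|p|-Ng$ is subharmonic off $Z$ and bounded above at infinity. Therefore
\begin{equation}\label{eqn:BW}
\log|p(z)|\le Ng(z)+\int\log|p|\,\dd\omega_z .
\end{equation}

The following lemma, proved in the appendix, allows us to work with a rank-one vector. We write $\mu_I$ for the arcsine probability measure of an interval $I$.

\begin{lemma}\label{lemma:dom}
There are weights $p_\lambda\ge0$ with sum one such that $\omega\le C\sum_\lambda p_\lambda\mu_{I_\lambda}$. Moreover, $\int\log x\,\dd\omega(x)\le\log8$.
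\end{lemma}

\begin{proposition}\label{prop:green}
Let $M$ have a bulk of order $N_0$. There is a unit vector $b=b_1\otimes b_1$ such that, for all $1\le N\le N_0$ and $y\in K_N(\cA,b)$:
\begin{enumerate}
\item[i)] $\|\cA^{-1}b-y\|\ge c_0e^{-N\gamma}$, where $c_0>0$ is an absolute constant;
\item[ii)] for every nonconstant Laplace--Stieltjes function $f$, $\|f(\cA)b-y\|\ge c_f$ whenever $N\gamma\le c_f$, where $c_f>0$ depends only on $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\widetilde\mu$ be the image of the uniform distribution on $[0,\pi]$ under $\phi\mapsto1+\frac12\cos\phi^*$, with $\phi^*$ chosen nearest to $\phi$. Choose $b_1$ with spectral measure $\frac12\widetilde\mu+\frac12\sum p_\lambda\delta_\lambda$. The spectral measure of $b$ is the convolution square of this measure, so it dominates $\frac12\sum p_\lambda\,\delta_\lambda*\widetilde\mu$.

Let $\deg p\le N$, $h(\phi)=p(\lambda+1+\frac12\cos\phi)$ and $\eta=1/(4N_0)$. Then $|h(\phi)-h(\phi^*)|\le\int_{\phi-\eta}^{\phi+\eta}|h'|$. By the inequalities of Young and Bernstein, the $L^2$ norm of the right-hand side is at most $2\eta N\|h\|_2\le\frac12\|h\|_2$. Hence $\int|p|^2\dd\mu_{I_\lambda}\le4\int|p|^2\dd(\delta_\lambda*\widetilde\mu)$. Since $x$ varies by at most a factor two on $I_\lambda$, Lemma~\ref{lemma:dom} yields
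\begin{equation}\label{eqn:L2}
\int|p|^2\,\dd\omega\le C\|p(\cA)b\|^2,\qquad
\int\frac{|p(x)|^2}{x^2}\,\dd\omega(x)\le C\|\cA^{-1}p(\cA)b\|^2 .
\end{equation}

For (i), write $\cA^{-1}b-y=\cA^{-1}p(\cA)b$ with $p(0)=1$. By Jensen's inequality, (\ref{eqn:BW}) and Lemma~\ref{lemma:dom}, the second integral in (\ref{eqn:L2}) is at least $e^{-2N\gamma}/64$.

For (ii), write $y=p(\cA)b$ and let $\delta$ be the norm of the error. We may assume that $\delta\le f(1)$, so that $\|p(\cA)b\|\le2f(1)$, and that $R=(N\gamma)^{-2}\ge4$. On the circle $z=1-Re^{i\phi}$, $|\phi|<\pi$, the bounds (\ref{eqn:harnack}) give $Ng(z)\le2$ and $\omega_z\le4\sqrt R\,\omega/\cos(\phi/2)$. By (\ref{eqn:BW}), Jensen's inequality and (\ref{eqn:L2}),
$$
|p(z)|\le Cf(1)R^{1/4}\cos(\phi/2)^{-1/2}.
$$
This bound is integrable in $\phi$, so Cauchy's formula gives $|p'|\le Cf(1)R^{-3/4}$ on $[1,3]$.

The measure $\widetilde\mu$ has mass at least $\frac13-\frac1{4\pi}$ on each of $[\frac12,\frac34]$ and $[\frac54,\frac32]$. The spectral measure of $b$ therefore has mass at least $c$ on each of $[1,\frac32]$ and $[\frac52,3]$. Each of these two intervals contains a point where $|f-p|\le C\delta$. Since $f$ is strictly decreasing,
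$$
0<f(\tfrac32)-f(\tfrac52)\le C\delta+Cf(1)(N\gamma)^{3/2},
$$
which proves (ii).
\end{proof}

From now on we assume $0<\varepsilon\le\varepsilon_0:=\min\{\frac12,c_0/3\}$. Since $\|v\|_{\cA}\ge\|v\|$ and $\|\cA^{-1}b\|_{\cA}\le1$, part (i) shows that a matrix with a bulk of order $N_0$ satisfies
\begin{equation}\label{eqn:mst}
m_{\rm st}(M)\ge\min\{N_0,1/\gamma\}.
\end{equation}
It remains to place the outliers so that $\gamma$ is small.

\subsection{Outliers with small relative gaps}
The intervals $I_\lambda$ may cover a tiny part of the spectral interval and still give the same convergence rate, up to a constant factor, as the whole interval.

\begin{lemma}\label{lemma:dense}
There are absolute constants $c_1,\Lambda_0>0$ with the following property. If $\Lambda\ge\Lambda_0$ is an eigenvalue of $M$, and consecutive distinct eigenvalues in $[\frac12,\Lambda]$ have ratio at most $1+\delta$, where $\delta=c_1/\log^2\Lambda$, then $\gamma\le C/\sqrt\Lambda$.
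\end{lemma}

\begin{proof}
The set $Z$ contains $[1,1/\delta]$, and its gaps that meet $[1,\Lambda]$ have logarithmic length at most $\delta$. Fix $x\in[1/\delta,D]$, where $D=\Lambda/e^2$, and consider the continuous subharmonic function $u(\zeta)=g(xe^\zeta)$.

Divide $[-2,2]$ into cells of equal length $\delta'\in[4\delta,5\delta]$. The middle half of each cell contains a point $t$ with $xe^t\in Z$. Since $Z$ is a union of unit intervals, the cell contains a segment of length $\eta=1/(3\Lambda)$ on which $u$ vanishes. Let $\tau$ be the measure that spreads mass $\delta'$ uniformly over each of these segments, and put
$$
v(\zeta)=\int\log|\zeta-t|\,\dd\tau(t)-\int_{-2}^2\log|\zeta-t|\,\dd t .
$$
Let $\zeta=\xi+i\chi$ lie in the square $|\xi|,|\chi|\le1$. Replacing $\log|\zeta-t|$ by its maximum with $\log\eta$ changes each integral by at most $2\delta'$, because both measures have density at most $\delta'/\eta$. The truncated function has total variation at most $C\log\Lambda$ on $[-2,2]$, and the two measures give the same mass $\delta'$ to every cell. Hence $|v|\le\beta:=C\delta\log\Lambda$ on the square.

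The function
$$
h(\zeta)=\xi^2-\chi^2+2|\chi|+\frac2\pi\big(v(\zeta)+\beta\big)
$$
is continuous. It is harmonic in the square away from the segments, because the Laplacians of $\pi|\chi|$ and of $\int_{-2}^2\log|\zeta-t|\,\dd t$ agree there. It is at least $1$ on the boundary of the square and nonnegative on the segments. The maximum principle gives $u\le g(-ex)\,h$. Evaluating at $\zeta=0$ and using (\ref{eqn:harnack}), we obtain
\begin{equation}\label{eqn:gaps}
g(x)\le C\delta\log\Lambda\,\sqrt x\,\gamma .
\end{equation}
This also holds for $1\le x\le1/\delta$, where $g(x)=0$.

We now compare $g$ with the Green function of the complement of $[1,D]$. The difference is subharmonic off this interval and bounded at infinity. With the explicit harmonic measure of $[1,D]$ at the origin and (\ref{eqn:gaps}), this gives
$$
\gamma\le\log\frac{\sqrt D+1}{\sqrt D-1}+\int_1^D\frac{g(x)\sqrt D\,\dd x}{\pi x\sqrt{(x-1)(D-x)}}
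\le\frac C{\sqrt\Lambda}+C\delta\log^2\!\Lambda\;\gamma .
$$
For small $c_1$ the last term is at most $\gamma/2$.
\end{proof}

\begin{theorem}\label{th:full}
For every sufficiently large $\kappa$ and every integer $N_0\ge\kappa$, there are a symmetric matrix $M$ with extreme eigenvalues $\frac12$ and $\frac\kappa2$, and an integer $k\le C\log^3\kappa$, with the following properties.
\begin{enumerate}
\item[i)] For every Laplace--Stieltjes function $f$, every rank-one unit vector $b$ and every $m\ge k$,
$$
\|f(\cA)b-x_m^\otimes\|\le Cf(\tfrac14)\,3^{-(m-k)/2}.
$$
\item[ii)] There is a unit vector $b=b_1\otimes b_1$ such that every $y\in K_N(\cA,b)$, $N\le N_0$, satisfies
$$
\|\cA^{-1}b-y\|\ge c_0\exp(-CN/\sqrt\kappa).
$$
Moreover, $\|f(\cA)b-y\|\ge c_f$ for every nonconstant Laplace--Stieltjes function $f$, provided that $N\le c_f\sqrt\kappa$. Here $c_f>0$ depends only on $f$.
\end{enumerate}
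\end{theorem}

\begin{proof}
Take as eigenvalues the points (\ref{eqn:bulk}) and a geometric progression from $\frac32$ to $\Lambda=\frac\kappa2$ with ratio at most $1+c_1/\log^2\Lambda$. This can be done with $k\le C\log^3\kappa$ outliers. Part (i) follows from (\ref{eqn:defl}) and Proposition~\ref{prop:LS}. Part (ii) follows from Lemma~\ref{lemma:dense} and Proposition~\ref{prop:green}.
\end{proof}

The outliers need not be specially arranged, as the next example shows.

\begin{example}
{\rm Fix $a>0$ and $\varepsilon$. Let $M$ have the eigenvalues (\ref{eqn:bulk}), with $N_0\ge\kappa$, together with those numbers $\frac\kappa2j^{-a}$, $j=1,2,\ldots$, that exceed $\frac32$. This models a well-conditioned operator plus a compact part with algebraically decaying eigenvalues. Deflating the $\lceil\kappa^{1/(2+a)}\rceil$ largest eigenvalues and using a Chebyshev polynomial for the others bounds $m_\otimes$. On the other hand, Lemma~\ref{lemma:dense} applies to $\Lambda=\frac\kappa2j^{-a}$ with $j$ of order $\log^2\kappa$. For large $\kappa$ we obtain
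$$
m_\otimes(M)\le C_{a,\varepsilon}\,\kappa^{1/(2+a)},\qquad
m_{\rm st}(M)\ge c_a\,\frac{\sqrt\kappa}{(\log\kappa)^a}.
$$
The decay of the eigenvalues improves the exponent of $\kappa$ only for the tensorized method.}
\end{example}

\subsection{Sparse outliers}
For fewer outliers we use (\ref{eqn:balance}) to show that the mass of $\sigma$ doubles repeatedly as we move away from the origin.

\begin{lemma}\label{lemma:blocks}
There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge4C_1$ and $B\ge1$ be integers, and define $R_j$ by $\log R_j=t(1+4C_1/t)^j$. If $\spec(M)$ contains the $tB$ points
$$
R_j(1+i/t)-\tfrac12,\qquad 0\le i<t,\quad 1\le j\le B,
$$
then $\gamma\le C2^{-B}$.
\end{lemma}

\begin{proof}
The function $w(r)=\int\min\{1,r/x\}\,\dd\sigma(x)$ is nondecreasing and at most one. Averaging (\ref{eqn:balance}) over $y\in[1,2]$ gives $\gamma\le Cw(2)\le Cw(R_0)$. It thus suffices to prove $w(r)\le\frac12w(R)$ for $r=R_{j-1}$ and $R=R_j$. By the definition of $R_j$,
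\begin{equation}\label{eqn:spacing}
\log(R/r)\ge\frac{2C_1}t\log R\ge C_1\Big(1+\frac{\log R}t\Big).
\end{equation}

Let $K(x)$ be the mean of $\log(x/|x-y|)$ as $y$ ranges over the $t$ unit intervals with left endpoints $R(1+i/t)$. These intervals lie in $Z\cap[R,2R]$. We have $K(x)\le0$ for $x\le R/2$. If $C_1$ is large, then $8r\le R/2$ and $K(x)\le-\frac12\log(R/r)$ for $x\le8r$. For $x>4R$ we have $K(x)\le4R/x$. For the remaining $x$, the three nearest intervals contribute at most $C(\log R)/t$, and the others at most $\frac2t\sum_{i=1}^t\log(4t/i)\le C$. Therefore (\ref{eqn:balance}) implies
$$
0\le\gamma\le-\tfrac12\log(R/r)\,\sigma([1,8r])+C\Big(1+\frac{\log R}t\Big)w(R).
$$
For large $C_1$, (\ref{eqn:spacing}) now gives $\sigma([1,8r])\le\frac14w(R)$. It follows that
$w(r)\le\sigma([1,8r])+\frac18w(8r)\le\frac12w(R)$.
\end{proof}

When the condition number is unrestricted, one outlier is enough for each doubling.

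\begin{lemma}\label{lemma:double}
Let $k\ge1$, and let $T$ be sufficiently large in terms of $k$. If $\spec(M)$ contains the points $\exp(T^j)-\frac12$, $1\le j\le k$, then $\gamma\le C2^{-k}$.
\end{lemma}

\begin{proof}
By monotonicity we may replace $Z$ with the union of $Z_0=[1,2]$ and the intervals $Z_j=[\exp(T^j),\exp(T^j)+1]$. Then $\gamma\le C$. Put $\sigma_j=\sigma(Z_j)$. For $j\ge1$, average (\ref{eqn:balance}) over $y\in Z_j$ and divide by $T^j$. As $T\to\infty$, the resulting kernel tends uniformly to $-1$ on $Z_i$ for $i<j$, to $1$ on $Z_j$, and to $0$ on $Z_i$ for $i>j$. Thus
$$
\sigma_j=\sigma_0+\cdots+\sigma_{j-1}+o(1).
$$
The total mass is one, so $\sigma_0\to2^{-k}$. Averaging (\ref{eqn:balance}) over $Z_0$ gives $\gamma\le C\sigma_0+o(1)$.
\end{proof}

\section{Convergence analysis for an arbitrary spectrum}\label{sec:upper}
We now show that no matrix produces an essentially larger gap. Suppose that $m_\otimes(M)\le m$, where $m\ge2$. By Proposition~\ref{prop:inv} there is a polynomial
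$$
q(z)=\prod_i(1-z/\theta_i),\qquad 1\le\theta_1<\theta_2<\cdots,
$$
of degree at most $m$ with $|q|\le\frac12$ on $E$. From it we will build a polynomial $\Pi$ with $\Pi(0)=1$ and $|\Pi|\le\frac12$ on $S=E+E-1$.

For $r\ge1$ define
$$
\nu(r)=\sum_i\min\Big\{1,\frac r{\theta_i}\Big\},\qquad
V(r)=\nu(r)+\sum_{\theta_i\le r}\log\frac r{\theta_i},\qquad
y(r)=\frac{V(r)}{\nu(r)}\ge1 .
$$
Since $1\in E$, we have $\nu(1)\ge1-q(1)\ge\frac12$, and hence $\theta_1\le2m$. Also, $\nu$ is nondecreasing and $rV'(r)=\nu(r)$. Consequently, for $r'\ge r\ge1$,
\begin{equation}\label{eqn:nuV}
\begin{gathered}
\tfrac12\le\nu(r)\le m,\qquad \log\frac r{2m}\le V(r)\le m(1+\log r),\\
V(r')\ge V(r)+\nu(r)\log(r'/r).
\end{gathered}
\end{equation}

\subsection{A local polynomial}
The basic step treats the part of $S$ in a window $[X,Y]$. The zeros of the new polynomial are formed from sums of pairs of zeros of $q$.

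\begin{lemma}\label{lemma:window}
Let $1\le X\le Y$, let $k$ be the number of zeros of $q$ in $(X/4,2Y]$, and put $\nu=\nu(2Y)$ and $V=V(2Y)$. There is a polynomial $U$ of degree at most $k\nu$, with $U(0)=1$ and all zeros in $[X/2,\infty)$, such that
$$
\log|U(s)|\le-V+C_2(k+1)\,\nu\log(eY/X),\qquad s\in S\cap[X,Y].
$$
Here $C_2\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $p_1$ and $p_2$ be the monic polynomials whose zeros are the $\theta_i$ in $(X/4,2Y]$ and in $[1,2Y]$, respectively. Their degrees are $k$ and some $d\le\nu$. For $a\in E$ with $a\le Y$, the factors of $q(a)$ with $\theta_i>2Y$ have product at least $e^{-\nu}$. Hence
\begin{equation}\label{eqn:p2}
|p_2(a)|\le e^\nu\prod_{\theta_i\le2Y}\theta_i=(2Y)^d\,\delta,\qquad\delta=e^{2\nu-V}.
\end{equation}
If also $a\ge X/2$, each factor of $p_2(a)$ that is missing from $p_1(a)$ is at least $X/4$, so that
\begin{equation}\label{eqn:p1}
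|p_1(a)|\le(2Y)^k(8Y/X)^d\,\delta .
\end{equation}
Every $s\in S\cap[X,Y]$ has the form $a+a'-1$ with $a,a'\in E$, $a'\le a\le Y$ and $a\ge X/2$. If $k=0$, then $p_1=1$, and (\ref{eqn:p1}) shows that $U=1$ satisfies the stated bound at every such $s$.

For $k\ge1$, consider
$$
F(z,z')=\prod_{p_1(\theta)=0}\ \prod_{p_2(\theta')=0}(z+z'-\theta-\theta').
$$
It is bounded by $(12Y)^{kd}$ for $|z|,|z'|\le4Y$. Let ${\cal I}_j$ denote Lagrange interpolation at the zeros of $p_j$. For a polynomial $h$ and $x\in[0,Y]$, Hermite's integral formula on the circle of radius $4Y$ gives
$$
|h(x)-{\cal I}_jh(x)|\le\frac43\,\frac{|p_j(x)|}{(2Y)^{\deg p_j}}\max_{|z|=4Y}|h(z)| .
$$
In particular, $|{\cal I}_jh(x)|\le\frac73\max_{|z|=4Y}|h(z)|$. Let ${\cal I}_1$ act on $z$ and ${\cal I}_2$ on $z'$. Since $F$ vanishes on the grid of interpolation points,
$$
F=(1-{\cal I}_1)F+{\cal I}_1(1-{\cal I}_2)F .
$$
Using (\ref{eqn:p1}) at $a$ and (\ref{eqn:p2}) at $a'$, we find
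$$
|F(a,a')|\le5\,(12Y)^{kd}(8Y/X)^d\,\delta .
$$
Now $F(a,a')=\prod_\zeta(s-\zeta)$, where the $kd$ numbers $\zeta=\theta+\theta'-1$ exceed $X/4$. Therefore
$$
\prod_\zeta|1-s/\zeta|\le5\,(48Y/X)^{kd}(8Y/X)^d\,e^{2\nu-V}.
$$
The factors with $\zeta<X/2$ are at least one, because $s\ge X$. We may thus take $U(s)=\prod_{\zeta\ge X/2}(1-s/\zeta)$.
\end{proof}

We will treat the windows from left to right, using three elementary facts. A factor $1-s/\zeta$ with $\zeta\ge X/2$ has modulus at most one on $[0,X]$, so it does not affect the bound on earlier windows. If $\Pi(0)=1$ and $\Pi$ has positive zeros, then $|\Pi|\le\Pi(-Y)$ on $[0,Y]$. Finally, for such a polynomial and $Y'\ge Y$,
\begin{equation}\label{eqn:growth}
\log\Pi(-Y')\le\log\Pi(-Y)+\deg\Pi\cdot\log(Y'/Y).
\end{equation}

\subsection{A bound involving the condition number}

\begin{proposition}\label{prop:up1}
Let $L\ge1$ and $H=\log(2+L/\sqrt m)$. There is a polynomial $\Pi$ with $\Pi(0)=1$, with zeros in $[\frac12,\infty)$ and with $|\Pi|\le\frac12$ on $S\cap[1,e^L]$, such that
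$$
\deg\Pi\le\exp\big(C(\sqrt{mH}+H)\big).
$$
\end{proposition}

\begin{proof}
We use the windows $[e^j,e^{j+1}]$, $0\le j<J=\lceil L\rceil$. For $j\ge0$, let $\nu_j,V_j,y_j$ be the values of $\nu,V,y$ at $2e^{j+1}$, and let $k_j$ count the zeros of $q$ in $(e^j/4,2e^{j+1}]$. Each zero is counted at most four times.

{\em Construction.} We construct polynomials $\Pi_j$, with $\Pi_j(0)=1$ and $|\Pi_j|\le\frac12$ at the points of $S$ in the first $j$ windows, and numbers $n_j,W_j$ such that
\begin{equation}\label{eqn:inv1}
n_j\ge\deg\Pi_j,\qquad W_j\ge\max\{V_j,\ \log(2\Pi_j(-e^{j+1}))\}.
\end{equation}
We start from $\Pi_0=1$ and $n_0=W_0=3m$.

If $y_j\ge4C_2(k_j+1)$, Lemma~\ref{lemma:window} provides $U$ with $\log|U|\le-V_j/2$ at the points of $S$ in $[e^j,e^{j+1}]$. We then multiply $\Pi_j$ by $U^{\lceil2W_j/V_j\rceil}$, which has degree at most $3k_jW_j/y_j$. Otherwise we multiply by $(1-s/e^{j+1})^{\lceil eW_j\rceil}$, which has degree at most $4W_j$. In both cases the product $\Pi_{j+1}$ has the required bound, and the added degree is at most $\chi_jW_j$, where
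$$
\chi_j=C\min\{1,\ k_j/y_j+y_j^{-2}\}.
$$
The new zeros are at least $e^j/2$, and $\log(1+2e^2)<3$. By (\ref{eqn:growth}) and $V_{j+1}\le V_j+m$, the bounds (\ref{eqn:inv1}) are preserved if we set
\begin{equation}\label{eqn:rec}
n_{j+1}=n_j+\chi_jW_j,\qquad W_{j+1}=W_j+3n_{j+1}.
\end{equation}

{\em Growth of the recurrence.} Put
$$
\beta_j=1+\sqrt{\nu_j/H},\qquad \tau_j=\min\{1,\beta_j/y_j\},\qquad \Phi_j=n_j+\tau_jW_j .
$$
From (\ref{eqn:rec}),
$$
\Phi_{j+1}\le\max\{1,\tau_{j+1}/\tau_j\}\,(1+3\tau_j)(1+\chi_j/\tau_j)\,\Phi_j .
$$
Since $V_j$ and $\beta_j\nu_j$ are nondecreasing, the first factor is at most $\beta_{j+1}\nu_{j+1}/(\beta_j\nu_j)$. The product of these factors is therefore at most $Cm^{3/2}$. Considering $\tau_j=1$ and $\tau_j<1$ separately, we also see that $\chi_j/\tau_j\le C(\tau_j+k_j/\beta_j)$. Thus
\begin{equation}\label{eqn:sums}
\log n_J\le C\Big(\log m+\sum_{j<J}\frac{k_j}{\beta_j}+\sum_{j<J}\frac1{y_j}+\sum_{j<J}\min\Big\{1,\frac{\sqrt{\nu_j/H}}{y_j}\Big\}\Big).
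\end{equation}

If $\theta_i$ is counted in $k_j$, then $\nu_j\ge i$. The first sum is thus at most $4\sum_{i\le m}\sqrt{H/i}\le8\sqrt{mH}$.

By (\ref{eqn:nuV}), $V_{j+1}/V_j\ge1+1/y_j$. The second sum is thus at most $2\log(V_J/V_0)\le C(H+\log m)$.

For the third sum, group the indices according to $2^l\le\nu_j<2^{l+1}$, where $-1\le l\le\log_2m$. Each group consists of consecutive indices. By (\ref{eqn:nuV}) its $i$th member has $V_j\ge i2^l$, and so $y_j\ge i/2$. With $a_l=2\sqrt{2^{l+1}/H}$, the group contributes at most
$$
\sum_{i\le J}\min\{1,a_l/i\}\le Ca_l\log(2+J/a_l).
$$
The $a_l$ form a geometric progression whose last term has order $\sqrt{m/H}$. Hence the third sum is at most
$$
C\sqrt{m/H}\,\log\big(2+J\sqrt{H/m}\big)\le C\sqrt{mH}.
$$
Since $\log m\le C\sqrt{mH}$, (\ref{eqn:sums}) proves the claim for $\Pi=\Pi_J$.
\end{proof}

\subsection{A bound independent of the condition number}
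Far from the origin, the second term in the bound of Lemma~\ref{lemma:window} is negligible. There, each zero of $q$ costs essentially one doubling of the degree at most.

\begin{proposition}\label{prop:up2}
There is a polynomial $\Pi$ with $\Pi(0)=1$ and $|\Pi|\le\frac12$ on $S$ such that
$$
\deg\Pi\le2^m\exp\big(C\sqrt{m\log m}\big).
$$
\end{proposition}

\begin{proof}
Since $m$ is only an upper bound for $\deg q$, we may assume that it exceeds a large absolute constant. Let $R=\exp(m^5)$. Proposition~\ref{prop:up1} gives a polynomial $\Pi_1$ with $|\Pi_1|\le\frac12$ on $S\cap[1,R]$ and with degree at most $n_0=\exp(C\sqrt{m\log m})\ge m$. By (\ref{eqn:nuV}),
\begin{equation}\label{eqn:ybig}
y(2Y)\ge\frac{\log(Y/m)}m\ge\frac{m^4}2,\qquad Y\ge R .
\end{equation}

Let $s\in S$ with $s\ge R$, and apply Lemma~\ref{lemma:window} with $X=Y=s$. If $k$ were zero, we would have $U=1$ and $y(2s)\le C_2$, contrary to (\ref{eqn:ybig}). Hence $s\in\bigcup_i[\theta_i/8,8\theta_i]$. As windows $[X_j,Y_j]$, $j=1,2,\ldots$, we take the components of this union with $Y_j\ge R$, in increasing order. If there are none, we are done.

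Let $k_j\ge1$ be the number of zeros of $q$ in the $j$th window. It is also the number of zeros in $(X_j/4,2Y_j]$. We have $\sum k_j\le m$ and $Y_j/X_j\le64^m$. Write $\nu_j,V_j,y_j$ for the values at $2Y_j$. By Lemma~\ref{lemma:window} and (\ref{eqn:ybig}), there is a polynomial $U_j$ of degree at most $k_j\nu_j$ such that
$$
\log|U_j|\le-V_j+Cm^2\nu_j\le-(1-1/m)V_j\quad\mbox{on }S\cap[X_j,Y_j].
$$

Before treating the $j$th window, we will have a polynomial $\Pi_j$ and a number $n_j\ge m^2$ with
\begin{equation}\label{eqn:inv2}
\deg\Pi_j\le n_j,\qquad\log(2\Pi_j(-Y_j))\le n_jy_j .
\end{equation}
For $j=1$, the left side of the second inequality is at most $n_0\log(6Y_1)$. By (\ref{eqn:ybig}) we can take $n_1=2mn_0$.

Given (\ref{eqn:inv2}), let $\Pi_{j+1}=\Pi_jU_j^{\,t}$ with $t=\lceil n_j/((1-1/m)\nu_j)\rceil$. Then $|\Pi_{j+1}|\le\frac12$ on $S\cap[1,Y_j]$, and
$$
\deg\Pi_{j+1}\le d_j:=(1+k_j)(1+3/m)\,n_j .
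$$
The new zeros are at least $X_j/2$. Since $d_j\ge2n_j$ and $y_j\ge12m$,
$$
\log(2\Pi_{j+1}(-Y_j))\le n_jy_j+6m\,d_j\le d_jy_j .
$$
If there is a further window, (\ref{eqn:growth}) and (\ref{eqn:nuV}) give
$$
\log(2\Pi_{j+1}(-Y_{j+1}))\le d_j\Big(y_j+\log\frac{Y_{j+1}}{Y_j}\Big)\le d_j\frac{V_{j+1}}{\nu_j}.
$$
Thus (\ref{eqn:inv2}) holds at the next step with $n_{j+1}=d_j\nu_{j+1}/\nu_j$.

There are at most $m$ windows. The ratios $\nu_{j+1}/\nu_j$ have product at most $2m$, and $\prod(1+k_j)\le2^m$. The final degree is therefore at most $4e^3m^2n_02^m$.
\end{proof}

\subsection{The largest gain}
We can now combine the lower and the upper bounds.

\begin{theorem}\label{th:main}
There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and define $\cN$ by (\ref{eqn:N}). For all $m$ and $\kappa$ that are sufficiently large in terms of $\varepsilon$,
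\begin{equation}\label{eqn:main1}
c\,2^{m-k_\varepsilon}\le\cN(m,\infty)\le2^m\exp\big(C\sqrt{m\log m}\big),
\end{equation}
where $k_\varepsilon=\lceil\log_3(\sqrt2/\varepsilon)\rceil$, and
\begin{equation}\label{eqn:main2}
c\,\Psi\le\log\cN(m,\kappa)\le C\,\Psi,\qquad
\Psi=\min\Big\{\log\kappa,\ m,\ \sqrt{m\log\big(2+\tfrac{\log\kappa}{\sqrt m}\big)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $L=\log\kappa$ and $H=\log(2+L/\sqrt m)$. Note that $\Psi$ is large when $m$ and $\kappa$ are large.

{\em Upper bounds.} If $\Pi(0)=1$ and $|\Pi|\le\frac12$ on $S$, taking powers of $\Pi$ shows that $m_{\rm st}(M)\le\lceil\log_2(1/\varepsilon)\rceil\deg\Pi$. Proposition~\ref{prop:up2} thus gives the upper bound in (\ref{eqn:main1}), and in particular $\log\cN\le Cm$. The classical Chebyshev bound for CG gives $\log\cN\le CL$. If $H\le m$, Proposition~\ref{prop:up1} gives $\log\cN\le C\sqrt{mH}$. If $H>m$, this last bound follows from $\log\cN\le Cm$.

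{\em Lower bounds.} We take diagonal matrices whose eigenvalues are the points (\ref{eqn:bulk}) and the outliers of Lemma~\ref{lemma:blocks} or Lemma~\ref{lemma:double}. The bounds on $\gamma$ in these lemmas do not depend on $N_0$, which we choose as large as needed in (\ref{eqn:mst}). Lemma~\ref{lemma:double} with $k=m-k_\varepsilon$, together with (\ref{eqn:mtens}) and (\ref{eqn:mst}), proves the lower bound in (\ref{eqn:main1}).

For (\ref{eqn:main2}), suppose that the integers $t\ge4C_1$ and $B\ge1$ satisfy
\begin{equation}\label{eqn:tB}
tB\le\frac m2,\qquad B\le\frac t{4C_1}\log\frac L{2t}.
\end{equation}
The matrix obtained from Lemma~\ref{lemma:blocks} has $m_\otimes(M)\le m/2+k_\varepsilon\le m$. Its condition number is at most $4R_B\le4e^{L/2}\le\kappa$, and $m_{\rm st}(M)\ge c2^B$. It remains to satisfy (\ref{eqn:tB}) with $B\ge c\Psi$.

If $L\le8\sqrt m$, take $t=\lfloor L/8\rfloor$ and $B=\lfloor t/(4C_1)\rfloor\ge cL$. If $L>8\sqrt m$, take
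$$
t=\big\lceil\max\{4C_1,\sqrt{m/H}\}\big\rceil,\qquad B=\lfloor m/(8C_1t)\rfloor .
$$
In this case $t\le\sqrt m$ for large $m$, and so $\log(L/(2t))\ge H/2$. Since $m/t\le tH$, (\ref{eqn:tB}) holds. Finally, $B\ge c\min\{m,\sqrt{mH}\}$.
\end{proof}

\begin{remark}
{\rm By (\ref{eqn:main2}), $\cN(m,\kappa)$ is at least a fixed power of $\kappa$ when $m\ge\log^2\kappa$, while $\cN(m,\kappa)=\kappa^{o(1)}$ when $m=o(\log^2\kappa)$. At this threshold the standard count is $\exp(\Theta(\sqrt m))$. A count of $\exp(\Theta(m))$ requires a condition number that is doubly exponential in $m$. The upper bounds come from polynomials that are small on all of $S$, so they hold for CG with any right-hand side, whatever its rank.}
\end{remark}

\section{Conclusions}\label{sec:con}
For the Kronecker sum of a symmetric positive definite matrix with itself, the factor $\sqrt2$ given by condition number estimates can understate the benefit of tensorization by an exponential amount. For the inverse, in the worst case over rank-one vectors, we have found the base of this exponential. Under a bound on the condition number, we have found the logarithm of the largest standard step count up to a constant factor. A superpolynomial gap occurs for every nonconstant Laplace--Stieltjes function.

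The lower bounds also apply to the larger class of matrices $M_2\otimes I+I\otimes M_1$, since it contains our examples. The upper bounds have been proved only for $M_1=M_2$. Their extension to unequal factors and to three or more summands remains open, as do the sharp constants in (\ref{eqn:main2}).

\section*{Appendix}
Here we give the proof of Lemma~\ref{lemma:dom}.

\begin{proof}
Let $G$ be the Green function of $\overline\CC\setminus Z$ with pole at the origin, extended by zero to $Z$. By the symmetry of Green functions, $G(\infty)=\gamma$, and so
$$
G(z)=\int\log|z-x|\,\dd\omega(x)-\log|z|+\gamma .
$$
The limit of $G(z)+\log|z|$ at the origin increases when $Z$ is replaced by its subset $[1,2]$. For that interval the limit is $\log8$, because its image under $z\mapsto1/z$ has capacity $1/8$. Since $\gamma\ge0$, this proves $\int\log x\,\dd\omega\le\log8$.

Fix $I=I_\lambda$, and parametrize its complement by $z=\lambda+1+\frac14(w+w^{-1})$, $|w|>1$. Let $\widehat I$ be the filled ellipse bounded by the curve $|w|=2$. It has semi-major axis $\frac58$ and does not contain the origin. Let $\widehat\mu$ be the image of the uniform probability measure on $|w|=2$. Then
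$$
\int\log|z-x|\,\dd(\widehat\mu-\mu_I)(z)=\max\{0,\log(2/|w(x)|)\},
$$
where $|w(x)|=1$ on $I$. Since $G$ vanishes on $I$, the formula for $G$ gives
$$
\int G\,\dd\widehat\mu=\int G\,\dd(\widehat\mu-\mu_I)\le\omega(\widehat I)\log2 .
$$

In the annulus $1<|w|<2$, the function $G$ is subharmonic. It is thus bounded by the nonnegative harmonic function $h$ with the same boundary values. The mean of $h$ over $|w|=\frac32$ is at most $\omega(\widehat I)\log2$, so Harnack's inequality gives $h\le C\omega(\widehat I)$ on this circle. By the maximum principle,
$$
0\le G\le C\omega(\widehat I)\log|w|,\qquad1\le|w|\le\tfrac32 .
$$
In the interior of $I$, the densities of $\omega$ and $\mu_I$ are $1/\pi$ times the upward normal derivatives of $G$ and $\log|w|$, respectively. Neither measure has atoms. Hence $\omega|_I\le C\omega(\widehat I)\mu_I$.

Finally, choose a minimal subfamily of the intervals $I_\lambda$ that covers $Z$. No point belongs to more than two of its members. As all of them have length one, the corresponding ellipses have bounded overlap. Thus $1\le\sum\omega(\widehat I_\lambda)\le C$, where the sum runs over the subfamily. We take $p_\lambda$ proportional to $\omega(\widehat I_\lambda)$ on the subfamily, and zero otherwise.
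\end{proof}

\end{document}
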